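\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{alg}[thm]{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\hf}{\tfrac12}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}

\title{A randomly ordered primal-dual majorization-minimization method for linear programs and its exact convergence threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the primal-dual majorization-minimization method of Liu, Dai and Huang, the primal step and the multiplier update are both surrogate steps for one smooth barrier augmented Lagrangian (SBAL) function. An inner stopping test decides which step is taken next. We ask what happens when this test is replaced by a random draw. The variables may be split into blocks, one block is drawn at each iteration, and no step is damped. Let $\nu$ be the ratio of the largest probability of a multiplier block to the smallest probability of a primal block. For $\nu\le1/2$ the method converges almost surely on every solvable linear program. For $\nu<1/2$ the convergence is linear, without any nondegeneracy assumption. The constant is exact: for every $\nu>1/2$ there is a nondegenerate program on which the coordinate version of the method almost surely fails to converge, from every starting point. Periodic orders can fail however rarely the multiplier is updated. The condition $\nu\le1/2$ also makes the primal-dual randomized multi-block ADMM, with undamped multiplier updates, converge on convex problems.
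\end{abstract}

\section{Introduction}

This paper is concerned with the linear program
\begin{equation}\label{dual}
\min_y\ -b^Ty\quad\text{s.t.}\quad A^Ty\le c
\end{equation}
and its companion in standard form,
\begin{equation}\label{primal}
\min_x\ c^Tx\quad\text{s.t.}\quad Ax=b,\ x\ge0,
\end{equation}
where $A\in\R^{m\times n}$ has rank $m$. As in \cite{LDH}, we call $y$ the primal variable and $x$ the multiplier. Both programs are assumed to be feasible, so the set $\cS$ of optimal pairs $(y,x)$ is nonempty. It may be unbounded, and interior points need not exist.

Simplex and interior-point methods solve linear systems whose matrices change with the iteration. Several methods for large problems avoid this by combining a logarithmic barrier with first-order steps \cite{LMYZ,LDH,ZCV}. Liu, Dai and Huang \cite{LDH} work with a smooth barrier augmented Lagrangian (SBAL) function, which is convex in $y$ and concave in $x$. They decrease it in $y$ by minimizing a quadratic majorant with the constant Hessian $AA^T$. They also observe that the usual multiplier update maximizes a quadratic minorant of the same function in $x$.

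This observation puts the two steps on an equal footing. Each is defined at every point, needs no step size, and moves the SBAL function in the right direction whichever step came before it. Nevertheless, the algorithm of \cite{LDH} nests them in the classical way: majorization steps are repeated until a residual test is met, and then the multiplier is updated once. It is natural to ask whether the nesting is needed.

\begin{quote}
\emph{Suppose that the next step is drawn at random, so that the number of majorization steps per multiplier update is left to chance. For which probabilities does the method converge?}
\end{quote}

The multiplier may now be updated many times in a row, at points that are far from minimizing the SBAL function. Hence the theory of inexact augmented Lagrangian methods does not apply.

\subsection{Our contributions}

The answer is that, on average, two majorization steps per multiplier update suffice, and in general no smaller number does. We allow $y$ and $x$ to be split into blocks, and each iteration optimizes the appropriate surrogate over one random block. Let $\nu$ be the largest probability of a block of $x$ divided by the smallest probability of a block of $y$.

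\begin{enumerate}
\item If $\nu\le1/2$, the iterates converge almost surely to an optimal pair. This holds for every partition, penalty parameter and starting point (Theorem~\ref{thm:global}). For the unsplit steps of \cite{LDH}, it means that the multiplier may be updated with any probability in $(0,1/3]$.
\item If $\nu<1/2$, the convergence is almost surely linear, so $O(\ln(1/\epsilon))$ steps give accuracy $\epsilon$ (Theorem~\ref{thm:rate}). The bound stated in \cite{LDH} is $O((\ln(1/\epsilon))^2)$, under nondegeneracy and strict complementarity.
\item For every $\nu>1/2$ there is a nondegenerate program with $AA^T=I$ on which the method with single-coordinate blocks almost surely fails to converge, from every starting point (Theorem~\ref{thm:sharp}). Thus the coordinate method converges on all solvable programs \emph{if and only if} $\nu\le1/2$. Randomness matters here, since there are divergent periodic orders with arbitrarily rare multiplier updates (Proposition~\ref{pro:periodic}).
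\item The condition $\nu\le1/2$ also gives almost sure convergence of the primal-dual randomized alternating direction method of multipliers (ADMM) on convex problems with any number of blocks (Theorem~\ref{thm:admm}).
\end{enumerate}

The third result is the hardest. Growth of second moments is easy to show for $\nu>1/2$, but it does not exclude almost sure convergence. We therefore prove that a certain product of random matrices has a positive Lyapunov exponent for every $\nu$ above the threshold.

\subsection{Some related works}

Inexact augmented Lagrangian methods usually control the subproblem error by an absolute or a relative test \cite{Roc76,EY}. Randomized coordinate descent has been used as the inner solver for linear programs \cite{Yen}. Tests can be avoided by taking one linearized step per multiplier update \cite{Xu}. Under further assumptions, a sufficiently large fixed number of inner steps also suffices in related methods \cite{CG,LXY}. In these works the primal and multiplier steps keep their usual order.

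The closest works are \cite{Hong} and \cite{SLY}, where the multiplier update is one of the randomly drawn blocks. Hong et al.\ \cite{Hong} prove convergence of such a method with majorizing surrogates. They rely on an error bound and on a multiplier step size that is sufficiently small or diminishing. Sun, Luo and Ye \cite{SLY} start from the divergence of the cyclic multi-block ADMM \cite{CHYY}. They state the primal-dual randomized ADMM with undamped updates and equal probabilities, report that it can diverge in simulations, and turn to random permutations. Our results remove the step size restriction for the methods considered here. They also account for the observation in \cite{SLY}, since equal probabilities give $\nu=1$.

Other convergent randomized methods modify the steps. Gao, Xu and Zhang \cite{GXZ} follow each random primal step by a damped multiplier update. The stochastic primal-dual hybrid gradient method uses extrapolation and converges linearly under metric subregularity \cite{AFC}. We make no claim that our linear rate is faster than the rates of these methods. Replacing an inner loop by a coin toss is also familiar from \cite{MMSR}.

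Several tools below are borrowed. Lyapunov functions that add objective and penalty terms to a weighted distance are standard for randomized coordinate methods, as in \cite{GXZ}. The passage to convergence of the iterates follows the stochastic quasi-Fej\'er scheme of \cite{CP}. Our counterexample uses an uncertainty principle of the type given in \cite{DS}.

\subsection{Organization and notations}

Section 2 recalls the SBAL function, and Section 3 states the method. Convergence and its rate are proved in Sections 4 and 5. Section 6 shows that the threshold is exact, Section 7 treats the multi-block ADMM, and Section 8 concludes.

Superscripts on vectors count iterations, and subscripts select components or blocks. We write $u=(y,x)$, $w_+=\max\{w,0\}$ and $\|y\|_M^2=y^TMy$. The norm $\|\cdot\|$ is Euclidean, and $e$ is the vector of ones. The symbol $\E_k$ denotes expectation conditional on the draws before iteration $k$. The letters $C$ and $\kappa$ denote positive constants, large and small respectively, whose values may change from line to line.

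\section{The SBAL function and some preliminary results}

For a barrier parameter $\mu>0$ and a penalty parameter $\rho>0$, put $w=\rho x+A^Ty-c$ and
\[
z_i=\hf\Big(\sqrt{w_i^2+4\rho\mu}+w_i\Big),\qquad
s_i=\hf\Big(\sqrt{w_i^2+4\rho\mu}-w_i\Big),\qquad i=1,\dots,n.
\]
Then $z-s=w$ and $z_is_i=\rho\mu$. The SBAL function of \cite{LDH} is
\[
L_B(y,x;\mu,\rho)=-\rho b^Ty-\rho\mu\sum_{i=1}^n\ln s_i+\hf\|z\|^2-\hf\rho^2\|x\|^2 .
\]
Its gradients in $y$ and $x$ are $Az-\rho b$ and $\rho(z-\rho x)$. By \cite[Section 3]{LDH},
\begin{align}
L_B(y+\Delta y,x;\mu,\rho)&\le L_B(y,x;\mu,\rho)+(Az-\rho b)^T\Delta y+\hf\|A^T\Delta y\|^2,\label{major}\\
L_B(y,x+\Delta x;\mu,\rho)&\ge L_B(y,x;\mu,\rho)+\rho(z-\rho x)^T\Delta x-\hf\rho^2\|\Delta x\|^2.\label{minor}
\end{align}

We keep $\rho$ fixed. Replacing $(b,x,\mu,\rho)$ by $(\rho b,\rho x,\rho\mu,1)$ changes neither $L_B$ nor the surrogates, so \emph{we take $\rho=1$ in the analysis}. Then
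\begin{equation}\label{smooth}
0\le z_i-(w_i)_+\le\sqrt\mu .
\end{equation}
As $\mu\to0$, the SBAL function tends to the classical augmented Lagrangian
\[
L(u)=-b^Ty+\hf\|w_+\|^2-\hf\|x\|^2 .
\]
Its partial gradients are
\[
g(u)=\nabla_yL(u)=Aw_+-b,\qquad r(u)=\nabla_xL(u)=w_+-x .
\]
They are piecewise affine and Lipschitz continuous. The equation $r(u)=0$ says that $x$ and $c-A^Ty$ are nonnegative and complementary. Hence $\cS=\{u: g(u)=0,\ r(u)=0\}$. On $\cS$ the function $L$ equals the optimal value $L^*$ of \eqref{dual}.

\begin{lem}\label{lem:basic}
For every $u=(y,x)$ and every $u^*=(y^*,x^*)\in\cS$,
\begin{align}
r(u)^T(x-x^*)-g(u)^T(y-y^*)&\le-\|r(u)\|^2,\label{mono}\\
L(u)-L^*&\ge-\hf\|x-x^*\|^2.\label{lower}
\end{align}
\end{lem}

\begin{proof}
Let $\bar z=w_+$, $\bar s=(-w)_+$ and $s^*=c-A^Ty^*$. Then $g=A(\bar z-x^*)$ and $A^T(y-y^*)=r-(\bar s-s^*)$. By complementarity,
\[
(\bar z-x^*)^T(\bar s-s^*)=-\bar z^Ts^*-\bar s^Tx^*\le0 .
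\]
Therefore $g^T(y-y^*)\ge(\bar z-x^*)^Tr=(x-x^*)^Tr+\|r\|^2$, which is \eqref{mono}.

The function $L(u)+\hf\|x-x^*\|^2$ is the sum of $\hf\|w_+\|^2$ and an affine function of $u$. It is thus convex, and its gradient vanishes at $u^*$. This gives \eqref{lower}.
\end{proof}

\section{The randomly ordered majorization-minimization method}

Partition the row indices $\{1,\dots,m\}$ into blocks, denoted by $\cJ$, and the column indices $\{1,\dots,n\}$ into blocks, denoted by $\cI$. Let $M_\cJ$ be the principal submatrix of $AA^T$ indexed by $\cJ$. Assign probabilities $p_\cJ>0$ and $q_\cI>0$ with $\sum_\cJ p_\cJ+\sum_\cI q_\cI=1$, and put
\begin{equation}\label{nu}
\nu=\frac{\max_\cI q_\cI}{\min_\cJ p_\cJ}.
\end{equation}
Each iteration either minimizes the surrogate in \eqref{major} over one row block or maximizes the surrogate in \eqref{minor} over one column block.

\begin{alg}[Primal-dual majorization-minimization in random order]\label{alg}\leavevmode
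\begin{description}
\item[Step 0.] Choose $(y^0,x^0)\in\R^m\times\R^n$, $\rho>0$, $\mu_0>0$ and $\gamma\in(0,1)$. Set $k:=0$.
\item[Step 1.] Draw one block with the probabilities $p_\cJ$, $q_\cI$, independently of earlier draws. Let $z^k$ denote the value of $z$ at $(y^k,x^k;\mu_k,\rho)$.
\item[Step 2.] If a row block $\cJ$ was drawn, set
\[
y^{k+1}_\cJ=y^k_\cJ-M_\cJ^{-1}(Az^k-\rho b)_\cJ .
\]
If a column block $\cI$ was drawn, set $x^{k+1}_\cI=z^k_\cI/\rho$. Keep all other components.
\item[Step 3.] Set $\mu_{k+1}=\gamma\mu_k$ and $k:=k+1$, and return to Step 1.
\end{description}
\end{alg}

With one block of each kind, the two steps are those of \cite{LDH}. The number of majorization steps between two multiplier updates is then geometric on $\{0,1,2,\dots\}$ with mean $1/\nu$.

At the other extreme is the \emph{coordinate method}. All its blocks are singletons, each row has probability $p$, and each column has probability $\nu p$. It needs no factorization. If $w$ is stored, a row step takes time proportional to the number of nonzeros in that row, and a column step takes constant time.

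Let $T_\cJ$ and $T_\cI$ be the maps of Step 2 with $\rho=1$ and $\mu=0$. Thus $T_\cJ$ subtracts $M_\cJ^{-1}g_\cJ(u)$ from $y_\cJ$, and $T_\cI$ adds $r_\cI(u)$ to $x_\cI$. These maps are Lipschitz continuous, and $\cS$ is their set of common fixed points. If block $\cK$ is drawn at iteration $k$, then \eqref{smooth} gives
\begin{equation}\label{pert}
\|u^{k+1}-T_\cK(u^k)\|\le C\sqrt{\mu_k}.
\end{equation}

Inequality \eqref{minor} bounds the gain of a multiplier step from below. We need a bound from above.

\begin{lem}\label{lem:steps}
For every $u$ and all blocks $\cJ$ and $\cI$,
\begin{align}
L(T_\cJ u)&\le L(u)-\hf\|g_\cJ(u)\|^2_{M_\cJ^{-1}},\label{down}\\
L(T_\cI u)&\le L(u)+\|r_\cI(u)\|^2-\hf\|r(T_\cI u)-r(u)\|^2.\label{up}
\end{align}
\end{lem}

\begin{proof}
The gradient of $\hf\|w_+\|^2$ is $1$-Lipschitz in $w$. Hence
\[
L(y+\Delta y,x)\le L(u)+g^T\Delta y+\hf\|A^T\Delta y\|^2,
\]
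and \eqref{down} follows by inserting the step.

The function $x\mapsto-L(y,x)$ is separable, and each of its partial derivatives is continuous and piecewise linear with slopes $0$ and $1$. So it is convex with a $1$-Lipschitz gradient. Every such function $f$ satisfies
\[
f(x')\ge f(x)+\nabla f(x)^T(x'-x)+\hf\|\nabla f(x')-\nabla f(x)\|^2
\]
by \cite[Theorem 2.1.5]{Nes}. This gives \eqref{up}.
\end{proof}

The threshold will come from the ratio of the coefficient $\hf$ in \eqref{down} to the coefficient $1$ in \eqref{up}.

\section{Global convergence}

Suppose that $\nu\le1/2$. By \eqref{nu} we can choose $\alpha$ with
\begin{equation}\label{alpha}
\frac1{\min_\cJ p_\cJ}\le\alpha\le\frac1{2\max_\cI q_\cI}.
\end{equation}
For $u^*\in\cS$ define
\[
\|u\|_*^2=\sum_\cJ\frac{\|y_\cJ\|^2_{M_\cJ}}{p_\cJ}+\sum_\cI\frac{\|x_\cI\|^2}{q_\cI},
\qquad
W(u;u^*)=\hf\|u-u^*\|_*^2+\alpha\big(L(u)-L^*\big).
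\]
The expected decrease of $W$ is measured by the continuous nonnegative function
\begin{align*}
D(u)={}&\hf\sum_\cJ(\alpha p_\cJ-1)\|g_\cJ(u)\|^2_{M_\cJ^{-1}}
+\hf\sum_\cI(1-2\alpha q_\cI)\|r_\cI(u)\|^2\\
&+\frac\alpha2\sum_\cI q_\cI\|r(T_\cI u)-r(u)\|^2 .
\end{align*}

\begin{lem}\label{lem:lyap}
There is a constant $C$, independent of $u^*\in\cS$, such that
\begin{equation}\label{equiv}
\tfrac14\|u-u^*\|_*^2\le W(u;u^*)\le C\|u-u^*\|^2\qquad\text{for all }u,
\end{equation}
and the iterates of Algorithm~\ref{alg} satisfy
\begin{equation}\label{drift}
\E_kW(u^{k+1};u^*)\le W(u^k;u^*)-D(u^k)+C\sqrt{\mu_kW(u^k;u^*)}+C\mu_k .
\end{equation}
\end{lem}

\begin{proof}
The lower bound in \eqref{equiv} follows from \eqref{lower} and $\alpha\le1/(2q_\cI)$. The gradient of $W(\cdot\,;u^*)$ vanishes at $u^*$ and has a Lipschitz constant independent of $u^*$. This gives the upper bound.

Let $\cK$ be a random block. Its probabilities cancel the weights in $\|\cdot\|_*$. So by \eqref{mono},
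\begin{align*}
\hf\E\|T_\cK u-u^*\|_*^2-\hf\|u-u^*\|_*^2
&=-g^T(y-y^*)+\hf\sum_\cJ\|g_\cJ\|^2_{M_\cJ^{-1}}+r^T(x-x^*)+\hf\|r\|^2\\
&\le\hf\sum_\cJ\|g_\cJ\|^2_{M_\cJ^{-1}}-\hf\|r\|^2 .
\end{align*}
Add $\alpha p_\cJ$ times \eqref{down} and $\alpha q_\cI$ times \eqref{up}, for all blocks. The result is
\[
\E\,W(T_\cK u;u^*)\le W(u;u^*)-D(u).
\]
Finally, $\|T_\cK u-u^*\|\le C\|u-u^*\|$. Hence \eqref{pert} and the stated properties of $\nabla W$ give
\[
W(u^{k+1};u^*)\le W(T_\cK u^k;u^*)+C\sqrt{\mu_k}\,\|u^k-u^*\|+C\mu_k .
\]
Together with \eqref{equiv}, this proves \eqref{drift}.
\end{proof}

At $\nu=1/2$ the first two sums in $D$ may vanish identically. The next lemma lets us include this case.

\begin{lem}\label{lem:inv}
Almost surely, the set $\Omega$ of cluster points of $\{u^k\}$ satisfies $T_\cK(\Omega)\subseteq\Omega$ for every block $\cK$.
\end{lem}

\begin{proof}
Fix a block $\cK$ and an open ball with rational center and radius. By the conditional Borel--Cantelli lemma, almost surely either the ball is visited finitely often or $\cK$ is drawn at infinitely many of the visits. There are countably many such pairs. So, almost surely, for each $\bar u\in\Omega$ and each $\cK$ there is a subsequence tending to $\bar u$ along which $\cK$ is drawn. Along it, $u^{k+1}\to T_\cK\bar u$ by \eqref{pert}.
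\end{proof}

We use the Robbins--Siegmund theorem \cite{RS} in the following form. Let $W_k$ and $D_k$ be nonnegative adapted variables with $\E_kW_{k+1}\le(1+\varepsilon_k)W_k-D_k+\varepsilon_k$, where $\varepsilon_k\ge0$ and $\sum\varepsilon_k<\infty$. Then, almost surely, $W_k$ has a finite limit and $\sum D_k<\infty$.

\begin{thm}\label{thm:global}
If $\nu\le1/2$, then for every starting point the iterates of Algorithm~\ref{alg} converge almost surely to a point of $\cS$.
\end{thm}

\begin{proof}
Since $\sqrt W\le1+W$ and $\sum\sqrt{\mu_k}<\infty$, the Robbins--Siegmund theorem applies to \eqref{drift}. Almost surely, then, $\{u^k\}$ is bounded, $D(u^k)\to0$, and $W(u^k;u^*)$ converges for all $u^*$ in a countable dense subset of $\cS$. As $W$ is uniformly continuous on bounded sets, $W(u^k;u^*)$ converges for all $u^*\in\cS$. Fix an outcome with these properties and the property in Lemma~\ref{lem:inv}. The set $\Omega$ is nonempty and bounded, and $D=0$ on it.

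The third sum in $D$ shows that $r(T_\cI u)=r(u)$ on $\Omega$. Thus applying $T_\cI$ to $\bar u\in\Omega$ a total of $t$ times adds $t\,r_\cI(\bar u)$ to $\bar x_\cI$. The resulting points lie in $\Omega$, so $r_\cI(\bar u)=0$. Hence $r=0$ on $\Omega$.

It follows that $g(u)=Ax-b$ on $\Omega$, and this value is unchanged by $T_\cJ$. Applying $T_\cJ$ to $\bar u$ a total of $t$ times therefore subtracts $tM_\cJ^{-1}g_\cJ(\bar u)$ from $\bar y_\cJ$. Boundedness gives $g_\cJ(\bar u)=0$. So $\Omega\subseteq\cS$.

For $\bar u\in\Omega$, the sequence $W(u^k;\bar u)$ converges and has a subsequence tending to zero. By \eqref{equiv}, $u^k\to\bar u$.
\end{proof}

\section{Convergence rate and the complexity}

Below the threshold, $D$ controls both residuals. We combine this with a theorem of Robinson \cite{Rob}. If a piecewise affine map $F$ has a zero, then there are $C,\eta>0$ such that $\dist(u,F^{-1}(0))\le C\|F(u)\|$ whenever $\|F(u)\|\le\eta$.

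\begin{thm}\label{thm:rate}
Let $\nu<1/2$. There is a constant $\tau\in(0,1)$, independent of the starting point and of the draws, such that almost surely
\[
\|u^k-u^\infty\|=o(\tau^k),\qquad\text{where }u^\infty=\lim_k u^k\in\cS .
\]
Consequently there is an almost surely finite $k_0$, independent of $\epsilon$, such that $\|u^k-u^\infty\|\le\epsilon$ whenever
\[
k\ge\max\Big\{k_0,\ \frac{\ln(1/\epsilon)}{\ln(1/\tau)}\Big\}.
\]
\end{thm}

\begin{proof}
Choose $\alpha$ so that both inequalities in \eqref{alpha} are strict. Then $D\ge\kappa\|F\|^2$ for $F=(g,r)$. Let $V(u)=\min_{u^*\in\cS}W(u;u^*)$. By \eqref{equiv}, $V(u)$ lies between two positive multiples of $\dist(u,\cS)^2$. Also $\|F(u)\|\le C\dist(u,\cS)$. So Robinson's theorem gives $\eta'>0$ and $\theta\in(0,1)$ with
\[
D(u)\ge2\theta V(u)\qquad\text{whenever }V(u)\le\eta' .
\]
Apply \eqref{drift} with the point $u^*$ that attains $V(u^k)$, and use $C\sqrt{\mu_kV}\le\theta V+C^2\mu_k/(4\theta)$. We obtain
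\[
\E_kV(u^{k+1})\le(1-\theta)V(u^k)+C\mu_k\qquad\text{if }V(u^k)\le\eta'.
\]

Fix $\ell$. For $k\ge\ell$, let $\chi_k$ be the indicator of the event that $V(u^j)\le\eta'$ for $\ell\le j\le k$. Since $\chi_{k+1}\le\chi_k$,
\[
\E[\chi_{k+1}V(u^{k+1})]\le(1-\theta)\E[\chi_kV(u^k)]+C\mu_0\gamma^k .
\]
Take $\tau\in(0,1)$ with $\tau^2>\max\{1-\theta,\gamma\}$. Then $\sum_k\tau^{-2k}\chi_kV(u^k)$ has finite expectation, so it is almost surely finite.

By Theorem~\ref{thm:global}, almost surely there is an $\ell$ for which all $\chi_k$ equal $1$. Hence $V(u^k)=o(\tau^{2k})$. By \eqref{pert},
\[
\|u^{k+1}-u^k\|\le C\sqrt{V(u^k)}+C\sqrt{\mu_k}=o(\tau^k),
\]
and summation completes the proof.
\end{proof}

\section{Sharpness of the threshold}

Let $m$ be a power of two, and let $H$ be the normalized Sylvester--Hadamard matrix of order $m$. It is symmetric and orthogonal, and its entries are $\pm m^{-1/2}$. For $a\in(0,1)$ consider the data
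\begin{equation}\label{example}
A=\big[\,aH\ \ \sqrt{1-a^2}\,I\,\big]\in\R^{m\times2m},\qquad b=aHe,\qquad c=(0,e).
\end{equation}
Then $AA^T=I$. The unique optimal pair is $y^*=0$, $x^*=(e,0)$, and it is nondegenerate and strictly complementary. The normalization $\rho=1$ only multiplies $b$ and $x^*$ by a positive number.

\subsection{The linear model}

Let $d\in\R^m$ consist of the first $m$ components of $x-x^*$. Put
\[
v=Hy,\qquad h=d+av,\qquad \xi=(d,v).
\]
A hat denotes multiplication by $H$, so that $\hat v=y$. We write $\xi_i=(d_i,v_i)$ and $\hat\xi_j=(\hat d_j,\hat v_j)$, and we use $|\cdot|$ for the norm of such a pair.

Near $u^*$ we have $w_i=x_i^*+h_i>0$ for $i\le m$, and $w_i<0$ for $i>m$. For $\mu=0$ the steps of the coordinate method therefore act on $\xi$ as follows:
\begin{equation}\label{model}
\begin{array}{ll}
\text{column }i\le m\ \text{(probability $\nu p$):}& d_i\leftarrow d_i+av_i,\\
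\text{row }j\ \text{(probability $p$):}& \hat v_j\leftarrow\hat v_j-a\hat h_j,\\
\text{column }i>m\ \text{(probability $\nu p$):}& \text{no change.}
\end{array}
\end{equation}
Here $p=1/(m+2\nu m)$. Let $G$ be the random linear map of $\R^{2m}$ defined by \eqref{model}. A nontrivial step multiplies a single pair $\xi_i$ or $\hat\xi_j$ by the respective matrix
\begin{equation}\label{twobytwo}
\begin{pmatrix}1&a\\0&1\end{pmatrix}\qquad\text{or}\qquad\begin{pmatrix}1&0\\-a&1-a^2\end{pmatrix}.
\end{equation}
So $\|G\|$ and $\|G^{-1}\|$ are bounded in terms of $a$ alone.

Now fix $\nu>1/2$. Choose first $\beta$ and then $a\in(0,1)$ so that
\begin{equation}\label{choice}
\frac1{2\nu}<\beta<\min\Big\{1,\frac1\nu\Big\},\qquad \beta(2-a^2)<1 .
\end{equation}
In this subsection all constants, including those in $O(\cdot)$, depend only on $\nu$, $\beta$ and $a$ unless we say otherwise. Define the positive definite forms
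\[
\varphi(\xi_i)=\hf\Big(\frac1\nu-\beta\Big)d_i^2+\hf v_i^2+\frac\beta2h_i^2,\qquad
\Phi(\xi)=\sum_i\varphi(\xi_i)=\sum_j\varphi(\hat\xi_j).
\]
Direct substitution shows that column $i\le m$ and row $j$ change $\Phi$ by
\begin{equation}\label{jumps}
\frac a\nu v_ih_i+\sigma_1v_i^2\qquad\text{and}\qquad-a\hat v_j\hat h_j+\sigma_2\hat h_j^2,
\end{equation}
respectively, where
\[
\sigma_1=a^2\Big(\beta-\frac1{2\nu}\Big)>0,\qquad \sigma_2=\frac{a^2}2\big(1-\beta(2-a^2)\big)>0 .
\]
Since $v^Th=\hat v^T\hat h$, it follows that
\begin{equation}\label{meansq}
\E\,\Phi(G\xi)=\Phi(\xi)+p\big(\nu\sigma_1\|v\|^2+\sigma_2\|h\|^2\big).
\end{equation}

Thus second moments grow geometrically. To pass to logarithms we must control large relative jumps, which occur when a few pairs $\xi_i$ or $\hat\xi_j$ carry much of the norm. We do so by giving these pairs a small weight. For $\cP,\cR\subseteq\{1,\dots,m\}$ and $\delta\in(0,1/2]$, put $K=|\cP|+|\cR|$ and
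\[
Z(\xi)=\Phi(\xi)-(1-\delta)\Big(\sum_{i\in\cP}\varphi(\xi_i)+\sum_{j\in\cR}\varphi(\hat\xi_j)\Big),\qquad
\Psi(\xi)=\sum_{i\notin\cP}|\xi_i|^4+\sum_{j\notin\cR}|\hat\xi_j|^4 .
\]

\begin{lem}\label{lem:log}
There are constants $\delta$, $\kappa_0$, $C_0>0$ with the following property. If $K\le\delta\sqrt m/2$, then $\frac\delta2\Phi\le Z\le\Phi$, and for all $\xi\ne0$,
\begin{equation}\label{logdrift}
\E\ln\frac{Z(G\xi)}{Z(\xi)}\ge p\Big(\kappa_0-C_0\frac Km-C_0\frac{\Psi(\xi)}{\|\xi\|^4}\Big).
\end{equation}
\end{lem}

\begin{proof}
Let $0<\delta\le\min\{\sigma_1,\sigma_2,1/2\}$. The constants $C$ and $\kappa$ below do not depend on $\delta$.

\emph{Bounds on $Z$.} Consider the coordinate vectors indexed by $\cP$ together with the columns of $H$ indexed by $\cR$. Their Gram matrix has two identity blocks on the diagonal, and its off-diagonal block has norm at most $K/\sqrt m\le\delta/2$. Hence
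\[
\|f_\cP\|^2+\|\hat f_\cR\|^2\le(1+\delta/2)\|f\|^2\qquad\text{for all }f\in\R^m.
\]
Applying this to $d$, $v$ and $h$ gives $\frac\delta2\Phi\le Z\le\Phi$. In particular,
\begin{equation}\label{Zlow}
Z(\xi)\ge\kappa\delta\|\xi\|^2,\qquad Z(G\xi)\ge\kappa\delta Z(\xi).
\end{equation}

\emph{A lower bound on the jump of $Z$.} Row $j$ changes each $v_i$ by $-aH_{ij}\hat h_j$. Let $\Delta_j$ be the resulting change of $\sum_{i\in\cP}\varphi(\xi_i)$. Column $i\le m$ changes each $\hat d_j$ by $aH_{ji}v_i$. Let $\Delta_i'$ be the resulting change of $\sum_{j\in\cR}\varphi(\hat\xi_j)$. Expanding the quadratic $\varphi$ gives
\begin{align*}
\Delta_j&=-a\hat h_j\sum_{i\in\cP}H_{ij}(v_i+\beta ah_i)+O(K\hat h_j^2/m),\\
\Delta'_i&=\frac a\nu v_i\sum_{j\in\cR}H_{ji}\big(\hat h_j-(1-\nu\beta)a\hat v_j\big)+O(Kv_i^2/m).
\end{align*}
We sum these, and use the Cauchy--Schwarz inequality for the squares:
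\begin{align}
\sum_j\Delta_j&=-av_\cP^Th_\cP-\beta a^2\|h_\cP\|^2+O(K/m)\|\xi\|^2,\label{sum1}\\
\nu\sum_i\Delta'_i&=a\hat v_\cR^T\hat h_\cR-(1-\nu\beta)a^2\|\hat v_\cR\|^2+O(K/m)\|\xi\|^2,\label{sum2}\\
\sum_j\Delta_j^2+\sum_i(\Delta'_i)^2&\le C(K/m)\|\xi\|^4.\label{sum3}
\end{align}
Let $\omega_i=\delta$ for $i\in\cP$ and $\omega_i=1$ otherwise. Define $\omega'_j$ from $\cR$ in the same way. By \eqref{jumps} and $\delta\le\min\{\sigma_1,\sigma_2\}$, we have $Z(G\xi)-Z(\xi)\ge Y$, where
\[
Y=\begin{cases}
\omega_i\big(\frac a\nu v_ih_i+\delta v_i^2\big)-(1-\delta)\Delta'_i&\text{if column $i\le m$ is drawn},\\
\omega'_j\big(-a\hat v_j\hat h_j+\delta\hat h_j^2\big)-(1-\delta)\Delta_j&\text{if row $j$ is drawn},\\
0&\text{otherwise}.
\end{cases}
\]

\emph{Moments of $Y$.} Put $\Theta=\delta^2\|\xi\|^2+\|h_\cP\|^2+\|\hat v_\cR\|^2$. By \eqref{sum1} and \eqref{sum2}, the terms $v^Th$, $v_\cP^Th_\cP$ and $\hat v_\cR^T\hat h_\cR$ all cancel in $\E Y$. What remains is
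\begin{align*}
\frac{\E Y}p={}&\delta\Big(\nu\sum_i\omega_iv_i^2+\sum_j\omega'_j\hat h_j^2\Big)\\
&+(1-\delta)a^2\big(\beta\|h_\cP\|^2+(1-\nu\beta)\|\hat v_\cR\|^2\big)+O(K/m)\|\xi\|^2 .
\end{align*}
For $\E Y^2$ we separate the indices inside and outside $\cP$ and $\cR$, and use \eqref{sum3}. This gives
\begin{equation}\label{moments}
\frac{\E Y}p\ge\kappa\Theta-C\frac Km\|\xi\|^2,\qquad
\frac{\E Y^2}p\le C\Big(\delta^2\Theta\|\xi\|^2+\Psi(\xi)+\frac Km\|\xi\|^4\Big).
\end{equation}

\emph{The logarithm.} For $\vartheta\in(0,1/2]$ and all real $t$,
\[
\ln\max\{\vartheta,1+t\}\ge t-4\ln(1/\vartheta)\,t^2 .
\]
Indeed, $\ln(1+t)\ge t-t^2$ for $t\ge-1/2$, and the right side is at most $\ln\vartheta$ for $t<-1/2$. Take $t=Y/Z(\xi)$ and $\vartheta=\kappa\delta$, with $\kappa\le1$ as in \eqref{Zlow}. Then \eqref{Zlow} and \eqref{moments} give
\[
\frac1p\,\E\ln\frac{Z(G\xi)}{Z(\xi)}\ge\Big(\kappa-C\delta\ln\frac1\delta\Big)\frac{\Theta}{Z(\xi)}
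-\frac{C}{\delta^2}\ln\frac1\delta\,\Big(\frac Km+\frac{\Psi(\xi)}{\|\xi\|^4}\Big).
\]
Fix $\delta$ so small that the first bracket is positive. Since $\Theta/Z(\xi)\ge\delta^2/C$, inequality \eqref{logdrift} follows.
\end{proof}

We next show that pairs which start small stay small for a long time. This gives growth from every initial vector.

\begin{lem}\label{lem:growth}
Let $G_0,G_1,\dots$ be independent copies of $G$. If $m$ is large enough, there is an integer $N$ such that
\[
\E\ln\|G_{N-1}\cdots G_0\,\xi\|\ge\ln\|\xi\|+2\qquad\text{for all }\xi\ne0 .
\]
\end{lem}

\begin{proof}
We first prove that, for any $\cP$ and $\cR$,
\begin{equation}\label{fourth}
\E\|G\xi\|^{\pm4}\le(1+Cp)\|\xi\|^{\pm4},\qquad
\E\,\Psi(G\xi)\le(1+Cp)\Psi(\xi)+\frac{Cp}m\|\xi\|^4 .
\end{equation}
Column $i\le m$ changes $\|\xi\|^2$ by $O(|\xi_i|^2)$, and $\|G\xi\|/\|\xi\|$ is bounded above and away from zero. So this step multiplies $\|\xi\|^{\pm4}$ by at most $1+C|\xi_i|^2/\|\xi\|^2$. The same holds for row $j$ with $\hat\xi_j$ in place of $\xi_i$. Averaging gives the first inequality.

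For the second, column $i$ multiplies $|\xi_i|^4$ by at most $C$, and the other columns leave it unchanged. Row $j$ adds $\zeta_{ij}=(0,-aH_{ij}\hat h_j)$ to $\xi_i$, and
\[
|\xi_i+\zeta_{ij}|^4\le|\xi_i|^4+4|\xi_i|^2\xi_i^T\zeta_{ij}+C\big(|\xi_i|^2|\zeta_{ij}|^2+|\zeta_{ij}|^4\big).
\]
Here $\sum_j\zeta_{ij}=(0,-ah_i)$ has norm at most $C|\xi_i|$. Also $\sum_j|\zeta_{ij}|^2\le C\|\xi\|^2/m$ and $\sum_j|\zeta_{ij}|^4\le C\|\xi\|^4/m^2$. Summing over $j$ and over $i\notin\cP$ gives the required bound for the first sum in $\Psi$. The second sum is treated in the same way with rows and columns interchanged. In that case the increments $(aH_{ji}v_i,0)$ of $\hat\xi_j$ add up to $(a\hat v_j,0)$. This proves \eqref{fourth}.

Let $\|\xi^0\|=1$ and $\xi^{k+1}=G_k\xi^k$. For $t\ge1$ and $\varepsilon>0$ to be chosen, put
\[
N=\lceil t/p\rceil,\qquad \cP=\{i:|\xi_i^0|^2>\varepsilon\},\qquad \cR=\{j:|\hat\xi_j^0|^2>\varepsilon\}.
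\]
Then $K\le2/\varepsilon$ and $\Psi(\xi^0)\le2\varepsilon$. Write $C_t$ for constants that may also depend on $t$. For $k\le N$, \eqref{fourth} gives
\[
\E\|\xi^k\|^{\pm4}\le C_t,\qquad \E\,\Psi(\xi^k)\le C_t(\varepsilon+1/m).
\]
As $\Psi(\xi)\le2\|\xi\|^4$, the Cauchy--Schwarz inequality yields
\[
\E\frac{\Psi(\xi^k)}{\|\xi^k\|^4}\le\sqrt2\,\E\frac{\Psi(\xi^k)^{1/2}}{\|\xi^k\|^2}\le C_t\sqrt{\varepsilon+1/m}.
\]
Suppose that $2/\varepsilon\le\delta\sqrt m/2$. Sum \eqref{logdrift} over $k<N$ and use $\frac\delta2\Phi\le Z\le\Phi$. We get
\[
2\,\E\ln\|\xi^N\|\ge Np\Big(\kappa_0-\frac{2C_0}{\varepsilon m}-C_t\sqrt{\varepsilon+1/m}\Big)-C_1,
\]
where $C_1$ does not depend on $t$, $\varepsilon$ or $m$. Choose $t$ with $\kappa_0t/2\ge C_1+4$. Then choose $\varepsilon$ small, and finally $m$ large, so that $2/\varepsilon\le\delta\sqrt m/2$ and the bracket is at least $\kappa_0/2$. None of these choices depends on $\xi^0$.
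\end{proof}

\subsection{Almost sure divergence}

\begin{thm}\label{thm:sharp}
For every $\nu>1/2$ there are $m$ and $a$ with the following property. On the program \eqref{example}, for all $\rho>0$, $\mu_0>0$ and $\gamma\in(0,1)$ and every starting point, the iterates of the coordinate method almost surely do not converge.
\end{thm}

\begin{proof}
Take $a$ from \eqref{choice}, and $m$ and $N$ from Lemma~\ref{lem:growth}. Constants may now depend on all data and parameters. Almost surely every block is drawn infinitely often. By \eqref{pert}, a limit of $\{u^k\}$ is then fixed by all $T_\cK$, so it equals $u^*$.

Let $U$ be a bounded neighborhood of $u^*$ on which each $w_i$ keeps its sign and is bounded away from zero. Let $\xi^k$ now be the vector $\xi$ associated with $u^k$. Since $z-s=w$ and $z_is_i=\mu$, for $u^k\in U$ we have
\[
\kappa\mu_k\le z_i^k-w_i^k\le C\mu_k\quad(i\le m),\qquad 0<z_i^k\le C\mu_k\quad(i>m).
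\]
Thus, with $G_k$ the map \eqref{model} of the block drawn,
\begin{equation}\label{local}
\|\xi^{k+1}-G_k\xi^k\|\le C\mu_k\qquad\text{if }u^k\in U .
\end{equation}
When column $1$ is drawn, the left side is also at least $\kappa\mu_k$.

We claim that there is $\pi_0>0$ such that, for every $k$ and every history up to time $k$, the conditional probability that $u^\ell\notin U$ for some $\ell\ge k$ is at least $\pi_0$. The theorem follows from the claim. Indeed, for fixed $k_1$, the event that $u^\ell\in U$ for all $\ell\ge k_1$ then has conditional probability at most $1-\pi_0$ at every time $k\ge k_1$. By L\'evy's zero-one law it has probability zero.

\emph{Escape when $\|\xi^k\|/\mu_k$ is large.} Split the iterations from $k$ on into stretches of length $N$. Let $\Pi_t$ be the product of the matrices $G_\ell$ in stretch $t=0,1,\dots$. Put
\[
X_t=\ln\big(\|\Pi_t\xi^{k+tN}\|/\|\xi^{k+tN}\|\big),
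\]
with $X_t=2$ if $\xi^{k+tN}=0$. These variables are uniformly bounded. By Lemma~\ref{lem:growth}, each has conditional mean at least $2$ given the earlier stretches. Azuma's inequality and a union bound give a constant $R>0$ such that, with conditional probability at least $1/2$,
\begin{equation}\label{event}
X_0+\dots+X_{t-1}\ge\tfrac32t-R\qquad\text{for all }t\ge0 .
\end{equation}
If the iterates lie in $U$ during stretch $t$, then \eqref{local} gives $\|\xi^{k+(t+1)N}-\Pi_t\xi^{k+tN}\|\le C\mu_k$. Also $\|\Pi_t^{-1}\|\le C$. So there is a constant $\Gamma$ such that, for such a stretch,
\[
\|\xi^{k+tN}\|\ge\Gamma\mu_k\quad\Longrightarrow\quad
\ln\|\xi^{k+(t+1)N}\|\ge\ln\|\xi^{k+tN}\|+X_t-1 .
\]
Suppose that $\|\xi^k\|\ge\Gamma\exp(R)\mu_k$, that \eqref{event} holds, and that the iterates stay in $U$. By induction,
\[
\ln\|\xi^{k+tN}\|\ge\ln\|\xi^k\|+\sum_{j<t}(X_j-1)\ge\ln(\Gamma\mu_k)+t/2\qquad\text{for all }t.
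\]
This contradicts the boundedness of $U$. So from such a state the iterates leave $U$ with probability at least $1/2$.

\emph{Reaching such a state.} Let $u^k\in U$ be arbitrary. Drawing column $1$ gives $\|\xi^{k+1}\|\ge\kappa\mu_k-C\|\xi^k\|$, and drawing column $m+1$ gives $\xi^{k+1}=\xi^k$. One of these two draws therefore gives $\|\xi^{k+1}\|\ge\kappa'\mu_k$, where $\kappa'=\kappa/(1+C)$.

Fix $\ell_0$ with $\kappa'\gamma^{-\ell_0}\ge\Gamma\exp(R)$. If the next $\ell_0$ draws are all column $m+1$, then $\xi$ is unchanged while the barrier parameter is multiplied by $\gamma^{\ell_0}$. This produces a state of the kind just treated. The claim holds with $\pi_0=\hf(\nu p)^{\ell_0+1}$.
\end{proof}

\subsection{Periodic orders}

Theorem~\ref{thm:global} does not follow from the frequencies of the steps alone. The next result concerns the unsplit steps of \cite{LDH}. Its mechanism is the classical parametric resonance of an oscillator whose stiffness is switched periodically.

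\begin{pro}\label{pro:periodic}
Let $1\le\ell<\ell'$ be integers. There are a program \eqref{example} with $m=1$ and a periodic order, with $\ell$ or $\ell'$ majorization steps before each multiplier update, for which the iterates fail to converge from almost every starting point.
\end{pro}

\begin{proof}
Call $\ell$ majorization steps followed by one multiplier update an $\ell$-cycle. By \eqref{twobytwo}, its matrix in the linear model is
\[
I+a\begin{pmatrix}0&1\\-\ell&0\end{pmatrix}+O(a^2).
\]
As $a\to0$, the power of this matrix with exponent $\lfloor\pi/(2a\sqrt\ell)\rfloor$ tends to
\[
\begin{pmatrix}0&\ell^{-1/2}\\-\ell^{1/2}&0\end{pmatrix}.
\]
Let one period consist of that many $\ell$-cycles, followed by the corresponding number of $\ell'$-cycles. The matrix of a period tends to $-\diag(\sqrt{\ell/\ell'},\sqrt{\ell'/\ell})$. Fix $a$ so small that it has real eigenvalues with $|\lambda_1|>1>|\lambda_2|$.

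Let $F_t$ be the map of $\R^3$ given by the actual steps in period $t$. On a small closed ball $U$ around $u^*$, the Jacobians of $F_t$ converge uniformly, as $t\to\infty$, to a matrix with eigenvalues $\lambda_1$, $\lambda_2$ and $0$. The last eigenvalue belongs to $x_2$. Use the eigenvectors as a basis, and consider the cone of vectors whose first coordinate is largest in modulus. For large $t$, if two points of $U$ differ by a vector in this cone, then so do their images under $F_t$. Moreover, the first coordinate of the difference grows in modulus by at least the factor $(1+|\lambda_1|)/2$.

Hence, for large $t$, the closed set of points at the start of period $t$ whose orbits under $F_t,F_{t+1},\dots$ stay in $U$ meets each line parallel to the first eigenvector at most once. It has measure zero.

For $\mu>0$ we have $z_i':=\partial z_i/\partial w_i\in(0,1)$. The Jacobian determinants of the two steps are $1-a^2z_1'-(1-a^2)z_2'>0$ and $z_1'z_2'>0$. So each step is a local diffeomorphism, and preimages of null sets are null. A convergent sequence must tend to $u^*$. Its starting point therefore lies in a countable union of null sets.
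\end{proof}

Table~\ref{tab} collects the results.

\begin{table}[ht]
\centering
\caption{Behavior of the method under different orders of the steps.}\label{tab}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|p{0.48\textwidth}|}
\hline
Order&Blocks&Result\\\hline
Random, $\nu<1/2$&arbitrary&almost sure linear convergence on every solvable program\\\hline
Random, $\nu=1/2$&arbitrary&almost sure convergence on every solvable program\\\hline
Random, $\nu>1/2$&singletons&almost sure failure on a nondegenerate program, from every starting point\\\hline
Periodic&unsplit&can fail with arbitrarily rare multiplier updates\\\hline
\end{tabular}
\end{table}

\section{An extension to the multi-block ADMM}

The argument of Section 4 also applies to the problem
\begin{equation}\label{convex}
\min_y\ \sum_\cJ f_\cJ(y_\cJ)\quad\text{s.t.}\quad By:=\sum_\cJ B_\cJ y_\cJ=c .
\end{equation}
We assume that each $f_\cJ$ is closed, proper and convex, that each $B_\cJ$ has full column rank, and that a Karush--Kuhn--Tucker (KKT) pair exists. In this section
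\[
r=By-c,\qquad M_\cJ=B_\cJ^TB_\cJ,\qquad L(y,x)=\sum_\cJ f_\cJ(y_\cJ)+x^Tr+\hf\|r\|^2,
\]
and $L^*$ is the optimal value. Other penalty parameters are covered by scaling the constraint.

At each iteration, with probability $p_\cJ$ we minimize $L$ exactly over $y_\cJ$, and with probability $q_\cI$ we add $r_\cI$ to $x_\cI$. With a single multiplier block and equal probabilities, this is the primal-dual randomized ADMM of \cite{SLY}.

\begin{thm}\label{thm:admm}
Let the objective be finite at $y^0$, and let $\nu$ be given by \eqref{nu}.
\begin{enumerate}
\item[(1)] If $\nu\le1/2$, the iterates converge almost surely to a KKT pair of \eqref{convex}.
\item[(2)] Let all $f_\cJ$ vanish, let $B$ be square and nonsingular, and let $p_\cJ=p$ and $q_\cI=\nu p$ with $\nu>1/2$. Then $\E\|u^k-u^*\|^2$ grows geometrically for every $u^0$ other than the KKT pair $u^*$.
\end{enumerate}
\end{thm}

\begin{proof}
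Fix a KKT pair $u^*$, and put
\[
v_\cJ=B_\cJ(y_\cJ-y_\cJ^*),\qquad \bar f_\cJ=f_\cJ(y_\cJ)-f_\cJ(y^*_\cJ)+v_\cJ^Tx^*\ge0 .
\]
Then $r=\sum_\cJ v_\cJ$ and
\begin{equation}\label{Lgap}
L(u)-L^*=\sum_\cJ\bar f_\cJ+(x-x^*)^Tr+\hf\|r\|^2\ge-\hf\|x-x^*\|^2 .
\end{equation}
Let $\delta_\cJ\ge0$ be the decrease of $L$ in the step on $\cJ$, and let $v_\cJ^+$ be the new value of $v_\cJ$. The function $L$ is $1$-strongly convex in $y_\cJ$ for the norm $\|\cdot\|_{M_\cJ}$. Comparing its minimizer over this block with $y_\cJ^*$ gives
\begin{equation}\label{three}
\hf\|v_\cJ^+\|^2-\hf\|v_\cJ\|^2\le\delta_\cJ-\bar f_\cJ-(x-x^*+r)^Tv_\cJ .
\end{equation}
A step on $\cI$ increases $L$ by exactly $\|r_\cI\|^2$. It increases $\hf\|x-x^*\|^2$ by $(x-x^*)_\cI^Tr_\cI+\hf\|r_\cI\|^2$. Define $W$ as in Section 4, with any $\alpha>0$, and let $u^+$ be the next iterate. Summing over the blocks gives
\begin{equation}\label{admmdrift}
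\E\,W(u^+;u^*)\le W(u;u^*)-\sum_\cJ\bar f_\cJ-\sum_\cJ(\alpha p_\cJ-1)\delta_\cJ-\hf\sum_\cI(1-2\alpha q_\cI)\|r_\cI\|^2 .
\end{equation}

(1) Choose $\alpha$ by \eqref{alpha}. Then $W\ge\frac14\|u-u^*\|_*^2$ by \eqref{Lgap}. As in Theorem~\ref{thm:global}, almost surely the iterates are bounded, $\sum_\cJ\bar f_\cJ\to0$ along them, and $W(u^k;\tilde u)$ converges for every KKT pair $\tilde u$. The step maps are continuous, so the proof of Lemma~\ref{lem:inv} shows that they map the cluster set $\Omega$ into itself.

Multiplier steps do not change $r$, so boundedness forces $r=0$ on $\Omega$. A primal step from a point of $\Omega$ then preserves $r=0$. It leaves the point unchanged, because $B_\cJ$ is injective. Thus $\Omega$ consists of KKT pairs. By \eqref{Lgap}, $L(u^k)\to L^*$. For $\bar u\in\Omega$ the limit of $W(u^k;\bar u)$ is therefore zero, and $u^k\to\bar u$.

(2) Here $x^*=0$ and $\bar f_\cJ=0$, and both \eqref{three} and \eqref{admmdrift} are equalities. Choose $\alpha$ with $1/(2\nu)<\alpha p<\min\{1,1/\nu\}$. By \eqref{Lgap}, $W$ is a positive definite quadratic form in $u-u^*$. So is $\|r\|^2+\sum_\cJ\delta_\cJ$, since it vanishes only if $By=c$ and $B^Tx=0$. Hence $\E\,W(u^+;u^*)\ge(1+\kappa)W(u;u^*)$.
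\end{proof}

\section{Conclusion}

The majorization and minorization steps for the SBAL function do not have to be nested. Drawn at random and left undamped, they solve every solvable linear program, provided that each primal block is at least twice as likely as each multiplier block. The convergence is linear when this inequality is strict. The factor two cannot be reduced for the coordinate method, and no bound on frequencies alone protects deterministic orders. The same rule gives a convergent multi-block ADMM without proximal terms or correction steps.

We have not determined the almost sure threshold for each particular partition. For the unsplit steps, $\nu\le1/2$ is sufficient, and the calculation \eqref{meansq} with $m=1$ shows that the linear model can be unstable in mean square for every larger $\nu$. Almost sure convergence may persist beyond $1/2$ in that case. We have also not treated infeasible programs or tested the method numerically.

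\end{document}
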